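# The Tail of Seidel's Linear Programming Algorithm, With and Without Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seidel's algorithm solves a linear program with $m$ constraints in a fixed number $d\ge 2$ of variables in expected time $O(m)$, whether it shuffles the constraints in every recursive call or only once. For both versions we determine the worst-case probability, over feasible programs, of making $tm$ or more violation tests, as $t\to\infty$. With fresh shuffles and $t=o(m)$ it is $\exp(-(1+o(1))\,t\ln\cdots\ln t)$, with $d-1$ logarithms. No ordering rule that learns about the constraints only through the tests does better. With a single shuffle and $t=o(m^{d-1})$ it is $\exp(-(1+o(1))\,k\ln k)$, where $k=((d-1)!\,t)^{1/(d-1)}$. Adding the move-to-front heuristic to the single shuffle restores the optimal tail for $t\le m^{1/(d+1)}$.

## 1. Introduction

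Linear programs with a constant number $d$ of variables can be solved in time linear in the number $m$ of constraints. The first algorithms were deterministic [D], [M]. Randomized ones followed [C], and the simplest is Seidel's [S]. It inserts the constraints in random order, and whenever the current optimum is cut off it recurses on the offending hyperplane. Welzl [W] adapted it to smallest enclosing balls.

Seidel also bounded the tail of the running time. His estimate involves a tower of exponentials whose height grows with $d$, and he pointed out that the derivation needs all random choices to be independent. For the expectation, independence is unnecessary. Welzl observed that one permutation can serve for all recursive calls, and a standard textbook suggests this shortcut for enclosing disks [BCKO, Section 4.7]. So what do the additional shuffles buy? And does the tower belong to the algorithm or only to its analysis?

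These questions do not seem to have been considered. For $d=2$ the two versions have the same cost, and the generating function in [S] is that of a sum of record times. Such sums have Dickman-type limit laws, familiar from Quickselect [HT]. For $d\ge3$ we know of no lower bound matching Seidel's estimate. Polylogarithmic bounds are known for the parallel depth of the algorithm [BGSS], and for the number of calls when the order is reused [VWW]. The tail estimates in [CMS], [MSW], [Se], [GS] concern incremental constructions without such nested recursion. For the related Random-Facet rule, reusing the permutation changes even the expectation [FHZ].

Throughout, $d\ge2$ is fixed and programs are feasible. We write $L_i$ for the $i$-fold iterated natural logarithm, with $L_0(t)=t$.

In Section 2 we show that the tower is real. With its parameter optimized, Seidel's estimate bounds the probability of $tm$ violation tests by $\exp(-(1-o(1))\,tL_{d-1}(t))$. We prove a matching lower bound for $t=o(m)$. It holds for every rule that chooses the insertion orders from random bits and the outcomes of earlier tests.

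In Section 3 we determine the tail for a single shuffle, again with the exact constant in the exponent. For $d\ge3$ it is only a stretched exponential. In particular, the number of tests that can be guaranteed with probability $1-1/m$ is asymptotically

$$
\frac{m\ln m}{L_d(m)}\quad\text{with fresh shuffles,}\qquad
\frac{m}{(d-1)!}\left(\frac{\ln m}{\ln\ln m}\right)^{d-1}\quad\text{with one shuffle.}
$$

In Section 4 we show that a single shuffle regains the first of these guarantees when it is combined with Welzl's move-to-front heuristic.

The upper bounds all use Seidel's backwards analysis. When the calls share a permutation we run all of them backwards at once. The tail then depends on how many calls a single constraint can start.

## 2. Fresh Shuffles

As in [S] we work inside a bounding box, which we take to be $[0,\alpha]^d$. We minimize $c\cdot x$ and break ties lexicographically. For sets $G$ and $B$ of half-spaces, let $v(G;B)$ be the best point of the box that satisfies $G$ and lies on the bounding hyperplanes of $B$. Call $h\in G$ *extreme* for $(G;B)$ if $v(G-h;B)$ violates $h$. We use two standard facts [S], valid whenever $v(G;B)$ exists.

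(a) If $h$ is extreme, then $v(G;B)=v(G-h;B+h)$. Otherwise $v(G;B)=v(G-h;B)$.

(b) At most $d$ constraints are extreme.

A feasible program with constraint set $\mathscr H$ is solved by calling Solve$(\mathscr H,\emptyset)$.

```
Solve(G, B)
  x := v(∅; B)
  if |B| = d then return x
  Q := ∅
  while Q ≠ G do
     choose h in G \ Q
     if x violates h then x := Solve(Q, B + h)        (* a test *)
     Q := Q + h
  return x
```

We call $G$ the *list*, $B$ the *stack*, and $|B|$ the *depth* of a call. By (a), every test is made at the point $x=v(Q;B)$. Note also that $x=v(\emptyset;B')$, where $B'\supseteq B$ is the stack of the most recently started call.

Let $T$ be the total number of tests. This is the operation count of [S, Section 4], and for fixed $d$ it is proportional to the running time. It depends on the *rule* used to choose $h$. For a rule $R$ put

$$
\pi_R(m,t)=\sup\ \Pr(T\ge tm),
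$$

where the supremum is over all feasible programs given as arrays of $m$ constraints.

Seidel's rule, which we call *fresh*, chooses $h$ uniformly and independently each time. More generally, a rule is *blind* if it refers to constraints by their positions in the input array, and bases its choices only on random bits and on the outcomes of earlier tests.

We begin with the upper bound, which is Seidel's argument with the parameter chosen as a function of $t$. Suppose that $\lambda\ge0$ and that the numbers $b_r(j)\ge0$ satisfy

$$
b_r(j)\ \ge\ b_r(j-1)+\lambda+\frac dj\left(e^{b_{r-1}(j-1)}-1\right)
\qquad(1\le r\le d,\ 1\le j\le m).\tag{1}
$$

Under the fresh rule, the number $Z$ of tests made by a call of depth $d-r$ with $j$ constraints, including its subcalls, then satisfies $\mathrm E\,e^{\lambda Z}\le e^{b_r(j)}$. This is trivial if $r=0$ or $j=0$. Otherwise, condition on the constraint chosen last. It starts a subcall exactly if it is extreme, and that subcall is independent of the preceding steps. By induction and (b),

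$$
\mathrm E\,e^{\lambda Z}\le e^{b_r(j-1)+\lambda}\Bigl(1+\frac dj\bigl(e^{b_{r-1}(j-1)}-1\bigr)\Bigr)\le e^{b_r(j)}.
$$

**Lemma 1.** *Let $\gamma=\ln(2d+2)$ and suppose that $a=L_{d-1}(t)-\gamma>0$. For $\lambda=a/m$, system (1) has a solution with $b_0(j)=b_r(0)=0$ and $b_d(m)\le t$.*

*Proof.* Let $a_0=0$ and $a_r=a+d(e^{a_{r-1}}-1)$, and put $b_r(j)=a_rj/m$. Then (1) holds, since $e^{uy}-1\le u(e^y-1)$ for $0\le u\le1$. We claim that $a_r\le L_{d-r}(t)-\gamma$ for $1\le r\le d$. This is clear for $r=1$. For $r\ge2$ we have $L_{d-r}(t)\ge e^\gamma\ge2\gamma$, so

$$
a_r\le(d+1)e^{a_{r-1}}\le L_{d-r}(t)/2\le L_{d-r}(t)-\gamma.\qquad\square
$$

For such $t$, Markov's inequality gives

$$
\pi_{\rm fresh}(m,t)\le\exp\bigl(-t\,(L_{d-1}(t)-\gamma-1)\bigr).\tag{2}
$$

For the lower bound we hide a tree of constraints among *dummies*, that is, half-spaces that contain the whole box. A node will behave like a dummy until its parent has been discovered.

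Take an ordered tree of height $d-1$ in which each node of depth $i-1$ has $K_i$ children. Put $n_0=1$, $n_i=K_1\cdots K_i$, and $n=n_1+\dots+n_{d-1}$. For a set $B$ of constraints, let $z(B)$ be the lexicographically smallest point of the nonnegative orthant that lies on their bounding hyperplanes, if there is one.

We turn the nonroot nodes into constraints one by one, in preorder. Let $u$ have depth $i$ and parent $q$. Let $\theta_u$ be the largest $i$th coordinate of any point $z(B)$ for which $B$ consists of nodes preceding $u$. The constraint $u$ is

$$
x_i\ \ge\ (\theta_u+1)(x_{i-1}-\theta_q),
$$

where the last factor is read as $1$ if $i=1$.

These constraints can be satisfied by choosing $x_1,x_2,\dots$ large in turn. Take $c=(1,0,\dots,0)$, and take $\alpha$ so large that the box contains a feasible point and all points $z(B)$. Then $v(\emptyset;B)=z(B)$. The construction has two properties.

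(A) If $i\ge2$ and all nodes of $B$ precede $q$, then $z(B)$ satisfies $u$. Indeed, $x_{i-1}\le\theta_q$ and $x_i\ge0$ at this point.

(B) If all nodes of $B$ precede $u$, and $B$ contains all nonroot proper ancestors of $u$, then $z(B)$ violates $u$. Indeed, the equations of the ancestors force $x_{i-1}-\theta_q=1$, while $x_i\le\theta_u$.

**Lemma 2.** *Let $w$ be an integer with $n\le w\le m/(2d)$. For every blind rule there is an arrangement of the $n$ nodes and $m-n$ dummies in the input array for which*

$$
\Pr\bigl(T\ge n_{d-1}(m-2dw)\bigr)\ \ge\ \prod_{1\le i\le d-1}\left(\frac{w}{mK_i}\right)^{n_i}.
$$

*Proof.* By averaging, it suffices to fix the random bits of the rule and prove the bound for a uniformly random placement of the nodes. We generate many bad placements by simulating the algorithm and placing the nodes as it runs.

Call an array position *free* if no node has been placed there yet. Tests of occupied positions are answered truthfully. A test of a free position is answered "satisfied", unless we place a node there at that moment, in which case it is answered "violated". The call that then starts is the *main call* of that node. The initial call is the main call of the root.

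Consider the main call of a node of depth $i-1<d-1$. Suppose that its list has $f$ free positions when it starts. Subcalls involve only positions that this call has already tested, so it will itself test a free position exactly $f$ times. We select any $K_i$ of the last $w$ of these occasions, and use them to place the children of the node in order.

At most $n\le w$ positions are ever occupied. By induction on $i$, a main call of depth $i$ therefore has a list of size at least $m-2iw$. In particular $f\ge w$ always holds. The nodes are placed in preorder, and the stack of a main call is the path to its node.

We claim that, at every moment, the simulation so far is the true run on the input that has dummies in all free positions. Only the moment when a node $u$ is placed needs checking. The answer "violated" is correct by (B). The position receiving $u$ has not been tested earlier during the main call of the parent $q$. Hence any earlier test of it took place before $q$ was placed, and by (A) the answer "satisfied" remains correct. This proves the claim.

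The final placement thus determines the simulated run, and with it all our selections. So we obtain

$$
\prod_i\binom{w}{K_i}^{n_{i-1}}\ \ge\ \prod_i(w/K_i)^{n_i}
$$

different placements, out of at most $m^n$. In each of them the $n_{d-1}$ main calls of the leaves make at least $m-2dw$ tests apiece. $\square$

It remains to choose the degrees of the tree. The outcome is as follows.

**Theorem 1.** *For every $d\ge2$ and $\delta>0$ there is a constant $C$ such that, for $C\le t\le m/C$,*

$$
\pi_{\rm fresh}(m,t)\le e^{-(1-\delta)\,tL_{d-1}(t)},
\qquad\text{and}\qquad
\pi_R(m,t)\ge e^{-(1+\delta)\,tL_{d-1}(t)}
$$

*for every blind rule $R$, including the fresh one.*

*Proof.* The first bound follows from (2). For the second, choose $0<\varepsilon<1/(2d)$ so small that $t'=t/(1-2d\varepsilon)$ is at most $(1+\delta/2)t$. Put

$$
w=\lfloor\varepsilon m\rfloor,\qquad K_i=\lceil L_{i-1}(t)\rceil\quad(2\le i\le d-1),\qquad K_1=\left\lceil \frac{t'}{K_2\cdots K_{d-1}}\right\rceil .
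$$

As $t\to\infty$ we have $t'\le n_{d-1}\le(1+o(1))t'$ and $n=O(t)$. So Lemma 2 applies when $C$ is large, and its event implies $T\ge tm$.

For all $i$ we have $\ln K_i\le L_i(t)+O(1)$. For $i\le d-2$ we also have $n_i\le n_{d-1}/K_{i+1}\le n_{d-1}/L_i(t)$, so that $n_i\ln K_i=O(t)$. The negative logarithm of the bound in Lemma 2 is therefore

$$
\sum_i n_i\bigl(\ln K_i+\ln(m/w)\bigr)\le n_{d-1}L_{d-1}(t)+O(t)\le(1+\delta)\,tL_{d-1}(t).\qquad\square
$$

## 3. A Single Shuffle

The rule *single* draws one uniformly random permutation $p_1,\dots,p_m$ of the constraints, and every call scans its list in this order. Write $P_j=\{p_1,\dots,p_j\}$. A call started by a violation of $p_j$ has the list $P_{j-1}$.

Say that a call belongs to *stage $j$* if its stack is contained in $\{p_{j+1},\dots,p_m\}$. The calls of stage $j$ and depth less than $d$ are exactly those that test $p_j$. Such a call, with stack $B$, finds a violation exactly if $p_j$ is extreme for $(P_j;B)$. By downward induction on $j$, the stacks of stage $j$ are determined by $p_{j+1},\dots,p_m$. Given these constraints, $p_j$ is uniformly distributed in $P_j$. So each call that tests $p_j$ finds it violated with conditional probability at most $d/j$.

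These events can be strongly correlated, since one constraint may be extreme for many calls. We control all the correlations with a single quantity. Let $\nu_i(j)$ be the number of calls of stage $j$ and depth $i$. For each depth $i\le d-2$ with $\nu_i(j)>0$, take the fraction of these calls that find $p_j$ violated. Let $\varphi_j$ be the largest of these fractions, and let $\kappa_j=\varphi_{j+1}+\dots+\varphi_m$. Bounding the maximum by the sum, we get

$$
0\le\varphi_j\le1,\qquad \mathrm E[\varphi_j\mid p_{j+1},\dots,p_m]\le d^2/j.\tag{3}
$$

The next lemma says that the number of calls is no larger than if only $\kappa_j$ constraints had been violated.

**Lemma 3.** *For $0\le i\le d-1$ and all $j$ we have $\nu_i(j)\le\kappa_j^{\,i}/i!$.*

*Proof.* This is clear for $i=0$ and for $j=m$. By downward induction on $j$,

$$
\nu_{i+1}(j-1)\le\nu_{i+1}(j)+\varphi_j\nu_i(j)
\le\frac{\kappa_j^{\,i+1}}{(i+1)!}+\varphi_j\frac{\kappa_j^{\,i}}{i!}
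\le\frac{(\kappa_j+\varphi_j)^{i+1}}{(i+1)!}.\qquad\square
$$

By Lemma 3 and the binomial theorem,

$$
T=\sum_{j=1}^m\sum_{i=0}^{d-1}\nu_i(j)\ \le\ \sum_{j=1}^m\frac{(\kappa_j+d)^{d-1}}{(d-1)!}.\tag{4}
$$

**Lemma 4.** *Under the rule single, for every $m$ and every real $y>1$,*

$$
\Pr\left(T\ge\frac{m}{(d-1)!}\Bigl(y+d+\frac{d^3y}{\ln y}\Bigr)^{d-1}\right)\le y^{-y}.
$$

*Proof.* By convexity $y^{\varphi_j}\le1+(y-1)\varphi_j$. So by (3) the conditional expectation of $y^{\varphi_j}$ is at most $e^{yd^2/j}$. Therefore

$$
Y_j=y^{\kappa_j}\exp\Bigl(-yd^2\sum_{j<l\le m}1/l\Bigr),\qquad j=m,m-1,\dots,1,
$$

is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it reaches $y^y$ with probability at most $y^{-y}$. If it does not, then

$$
\kappa_j<y+\frac{d^2y}{\ln y}\,\ln\frac mj\qquad\text{for all }1\le j\le m.
$$

Insert this into (4) and apply Minkowski's inequality with exponent $d-1$. Since

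$$
\frac1m\sum_{j=1}^m\Bigl(\ln\frac mj\Bigr)^{d-1}\le\int_0^1\Bigl(\ln\frac1u\Bigr)^{d-1}du=(d-1)!\le d^{\,d-1},
$$

we obtain $((d-1)!\,T/m)^{1/(d-1)}<y+d+d^3y/\ln y$. $\square$

For this estimate to be sharp, some $n$ constraints must by themselves produce about $n^{d-1}/(d-1)!$ calls. Nearly every $(d-1)$-subset of them must then occur as a stack. Geometry does permit this.

**Lemma 5.** *For all $d$ and $n$ there is a feasible program with constraints $h_1,\dots,h_n$ such that, if every call scans its list in this order, then every test finds a violation.*

The construction is given in the Appendix. Together with Lemma 4 it determines the tail.

**Theorem 2.** *For every $d\ge2$ and $\delta>0$ there is a constant $C$ such that, for $C\le t\le m^{d-1}/C$ and $k=((d-1)!\,t)^{1/(d-1)}$,*

$$
e^{-(1+\delta)\,k\ln k}\ \le\ \pi_{\rm single}(m,t)\ \le\ e^{-(1-\delta)\,k\ln k}.
$$

*Proof.* We may assume $\delta<1$. For the upper bound apply Lemma 4 with $y=(1-\delta/2)k$.

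For the lower bound let $\varepsilon=\delta/4$, $n=\lceil(1+2\varepsilon)k\rceil+d$, and $w=\lfloor\varepsilon m\rfloor$. If $C$ is large, then $n\le w$. Add $m-n$ dummies to the program of Lemma 5. The constraints $h_1,\dots,h_n$ appear in this order within the last $w$ places of the permutation with probability at least

$$
\binom wn m^{-n}\ge\Bigl(\frac{w}{mn}\Bigr)^n=e^{-n\ln n-O(n)}\ge e^{-(1+\delta)k\ln k}.
$$

In that event every $(d-1)$-subset of them is the stack of a call whose list contains $P_{m-w}$. Hence

$$
T\ge(1-\varepsilon)m\binom n{d-1}\ge(1-\varepsilon)m\,\frac{(n-d)^{d-1}}{(d-1)!}\ge(1-\varepsilon)(1+2\varepsilon)\,tm\ge tm.\qquad\square
$$

Since $T=O(m^d)$ always, the range of $t$ in Theorem 2 is the largest possible up to a constant factor.

## 4. Move-to-Front

In the last example a single constraint starts many expensive calls. Welzl's heuristic [W] prevents this. The rule *mtf* keeps the constraints in one global sequence, initially a uniformly random permutation $p_1,\dots,p_m$. The list of each call is a prefix of this sequence and is scanned from left to right. When a subcall started by a constraint $h$ returns, $h$ is moved to the front. This rule is blind, so the lower bound of Theorem 1 applies to it.

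At any time the sequence consists of the constraints that have been moved, followed by the unmoved ones in their original order. Say that a call is *long* if it is the initial call or is started by an unmoved constraint. Only long calls can test unmoved constraints. Each constraint that is ever violated starts exactly one long call.

Let $N$ be the number of long calls, and let $T'$ be the number of tests of unmoved constraints. A test of a moved constraint is identified by the ordered stack followed by that constraint. This is a sequence of at most $d$ of the $N-1$ constraints that are ever violated. Hence

$$
T\le T'+N^d.\tag{5}
$$

We now show that the long calls obey the same estimate as independent ones.

**Lemma 6.** *Suppose that (1) holds, and that $b_0(j)=b_r(0)=\beta\ge0$ for all $j$ and $r$. Then under the rule mtf*

$$
\mathrm E\,e^{\lambda T'+\beta N}\le e^{b_d(m)}.
$$

*Proof.* When an unmoved constraint $p_l$ is tested, the constraints already scanned are those ahead of it in the sequence. So the test is made at the point $v(P_{l-1}\cup A;B)$, where $B$ is the stack and $A$ is the set of moved constraints of index greater than $l$.

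Fix $j$. Extract from the run the tests of unmoved constraints of index greater than $j$, together with the starts and returns of the calls that these tests cause. We claim that this subsequence is determined by $p_{j+1},\dots,p_m$. Indeed, any initial part of it determines which constraints of index greater than $j$ have been moved, which are on the stack, and which event comes next. If that event is a test of $p_l$, then its outcome depends only on $p_l$ and on the sets $P_{l-1}$, $A$, $B$, all of which are known. The claim follows by induction.

Let $\mathscr C_j$ consist of the initial call and the long calls started by constraints of index greater than $j$. For $\sigma\in\mathscr C_j$ let $B_\sigma$ be its stack, and let $r(\sigma)=d-|B_\sigma|$. Let $A_\sigma$ be the set of constraints of index greater than $j$ that have been moved when $\sigma$ starts. By the claim, all these data are determined by $p_{j+1},\dots,p_m$.

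Suppose that $\sigma$ tests $p_j$ while $p_j$ is still unmoved. No further constraint of larger index is moved for the first time between the start of $\sigma$ and this test. So $\sigma$ finds a violation only if $p_j$ is extreme for $(P_j\cup A_\sigma;B_\sigma)$. Consequently, $\mathscr C_{j-1}$ arises from $\mathscr C_j$ by adding *at most one* call. For each $\sigma$ with $r(\sigma)\ge1$, the conditional probability that a child of $\sigma$ is added is at most $d/j$.

Let $N_j$ be the number of $\sigma\in\mathscr C_j$ with $r(\sigma)\ge1$, so that $T'\le N_1+\dots+N_m$. Put

$$
W_j=\exp\Bigl(\lambda\sum_{l>j}N_l+\sum_{\sigma\in\mathscr C_j}b_{r(\sigma)}(j)\Bigr).
$$

Given $p_{j+1},\dots,p_m$, the expectation of $W_{j-1}/W_j$ is at most

$$
\exp\Bigl(\sum_\sigma\bigl(\lambda+b_{r(\sigma)}(j-1)-b_{r(\sigma)}(j)\bigr)\Bigr)\cdot
\Bigl(1+\sum_\sigma\frac dj\bigl(e^{b_{r(\sigma)-1}(j-1)}-1\bigr)\Bigr),
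$$

where both sums run over the $N_j$ calls with $r(\sigma)\ge1$. By (1) and $1+x\le e^x$, this is at most $1$. Since $W_m=e^{b_d(m)}$ and $W_0\ge e^{\lambda T'+\beta N}$, the lemma follows. $\square$

Applying the lemma once for each term of (5) gives the result of this section.

**Theorem 3.** *For every $d\ge2$ and $\delta>0$ there is a constant $C$ such that, for $C\le t\le m^{1/(d+1)}$,*

$$
e^{-(1+\delta)\,tL_{d-1}(t)}\ \le\ \pi_{\rm mtf}(m,t)\ \le\ e^{-(1-\delta)\,tL_{d-1}(t)}.
$$

*Proof.* The lower bound is part of Theorem 1. By Lemmas 1 and 6, the estimate (2) also holds for $\Pr(T'\ge tm)$.

To bound $N$, let $H_j$ be the $j$th harmonic number, with $H_0=0$, and take

$$
\lambda=0,\qquad \beta=(1+2dH_m)^{-d},\qquad b_r(j)=\beta(1+2dH_j)^r.
$$

All $b_r(j)$ lie in $[0,1]$, where $e^b-1\le2b$. Moreover $b_r(j)-b_r(j-1)\ge(2d/j)\,b_{r-1}(j-1)$. Thus (1) holds, and Lemma 6 gives $\Pr(N^d\ge m)\le\exp(1-\beta m^{1/d})$. By (5),

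$$
\Pr(T\ge tm)\le\exp\bigl(-(t-1)(L_{d-1}(t-1)-\gamma-1)\bigr)+\exp\bigl(1-\beta m^{1/d}\bigr).
$$

In the stated range $\beta m^{1/d}/(t\ln t)$ tends to infinity with $C$, so the second term is negligible. $\square$

## 5. Remarks

The three theorems can be restated as high-probability bounds. Fix $s>0$, and let $t_R(m)$ be the infimum of all $t$ with $\pi_R(m,t)\le m^{-s}$. Solving $tL_{d-1}(t)=s\ln m$ and $k\ln k=s\ln m$ gives the following.

**Corollary 1.** *For fixed $d\ge2$ and $m\to\infty$,*

$$
t_{\rm fresh}(m)\sim t_{\rm mtf}(m)\sim\frac{s\ln m}{L_d(m)},\qquad
t_{\rm single}(m)\sim\frac1{(d-1)!}\left(\frac{s\ln m}{\ln\ln m}\right)^{d-1}.
$$

*Every blind rule $R$ has $t_R(m)\ge(1-o(1))\,t_{\rm fresh}(m)$.*

Seidel showed that the probability of exceeding his bound on the expectation by a factor $\log m$ is smaller than any inverse polynomial [S, Corollary 2.2]. With a single shuffle and $d\ge3$, Theorem 2 shows that this probability can be $m^{-o(1)}$. He also left open whether the probability of an excess by a constant factor tends to $0$ as $m$ grows. Theorem 1 with $t$ fixed shows that it does not, however large the constant, and that no blind rule can achieve this.

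Reshuffling at only some depths is not enough. Suppose that the calls of one depth $i+1$, where $1\le i+1\le d-2$, inherit the order of their parents, while all other calls shuffle. Use the program of Lemma 5 with $n=o(m)$ and $m-n$ dummies. Follow the calls of depths $0,\dots,i$ with stacks $\emptyset,\{h_n\},\{h_n,h_{n-1}\},\dots$. With probability $e^{-O(n\ln n)}$, each of them places its nondummy constraints in increasing order in the second half of its list. This produces $\binom{n-i}2$ calls of depth $i+2$, each with $\Omega(m)$ tests. So the tail is already at least $e^{-O(\sqrt t\ln t)}$ for large $t=o(m^2)$.

Our upper bounds use only facts (a) and (b). They therefore hold for Welzl's algorithm for the smallest disk enclosing $m$ points, with $d=3$. Here a very simple input shows the effect of a single shuffle. Take the points $\pm1,\dots,\pm n$ on a line, where $2n\le m/2$, and put the other $m-2n$ points on the same line in $(-\frac12,\frac12)$. With probability $e^{-O(n\ln n)}$, the points $-1,\dots,-n,1,\dots,n$ appear in this order in the second half of the permutation. Then every point $i>0$ is violated in the initial call, and every point $-j$ is violated in the call with stack $\{i\}$. Hence $T\ge n^2m/2$. Thus the time that the usual three nested loops after one shuffle can guarantee with probability $1-1/m$ is

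$$
\Theta\bigl(m(\ln m/\ln\ln m)^2\bigr).
$$

Reshuffling, or moving to the front, reduces it to $O(m\ln m/\ln\ln\ln m)$.

All these results concern the worst case in fixed dimension. The extremal programs consist mostly of redundant constraints, and we have not bounded the size of their coefficients. Since $L_{d-1}$ grows so slowly, the asymptotics of Theorems 1 and 3 also set in very late unless $d$ is small. We do not know the tail of the single-shuffle algorithm on natural random inputs, such as the tangent planes of a paraboloid used in the experiments reported in [S].

## Appendix

We prove Lemma 5. Each new hyperplane will be a slightly tilted copy of the previous one, with the opposite orientation. This device is akin to the lexicographic extensions of oriented matroid theory [BLSWZ].

To allow induction on the dimension, replace the box by any full-dimensional polytope $X$ in an affine space of dimension $d\ge1$. Write the constraints as $f_i\ge0$, with $f_i$ affine. Call the sequence $f_1,\dots,f_n$ *hostile* if it has the following properties.

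1. The objective is not constant on any flat of positive dimension that is an intersection of zero or more facet hyperplanes of $X$ and hyperplanes $f_i=0$.
2. Any $r\le d$ of the hyperplanes $f_i=0$ intersect in a flat of dimension $d-r$ that meets the interior of $X$.
3. There is an interior point $y$ of $X$ at which all $f_i$ are positive.
4. When all calls use the order $f_1,\dots,f_n$, every test finds a violation.

By property 1, each point $v(\emptyset;B)$ is the unique minimizer of the objective on its section of $X$. Property 1 is preserved when a generic hyperplane is added. For the box and $c=(1,\dots,1)$ the empty sequence is hostile. So Lemma 5 follows from the next statement.

**Lemma 7.** *Every hostile sequence can be extended by one function to a hostile sequence.*

*Proof.* We use induction on $d$. Let $z$ be the point returned by the run on $f_1,\dots,f_n$.

Suppose first that $n=0$ or $d=1$. Then $z$ is a vertex of $X$ or a zero of $f_n$, so $z\ne y$. Choose a generic $f_{n+1}$ with $f_{n+1}(z)<0<f_{n+1}(y)$. Its zero set meets the interior of $X$. The one new test finds a violation, and the resulting call makes no tests. All four properties hold.

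Now let $n\ge1$ and $d\ge2$, and let $F$ be the hyperplane $f_n=0$. We claim that the restrictions of $f_1,\dots,f_{n-1}$ to $F$ are hostile for $X\cap F$. Properties 1 and 2 are inherited. Property 4 holds because the run in $F$ is exactly the call with stack $\{f_n\}$. That call returns $z$. For property 3, note that the optimum of $f_1,\dots,f_{n-1}$ in $X$ violates $f_n$. The segment from $y$ to this optimum crosses $F$ at an interior point of $X$ where $f_1,\dots,f_{n-1}$ are positive.

By induction, the restricted sequence has a hostile extension by a function $g_0$. Extend $g_0$ affinely to the whole space. Property 4 in $F$ gives $g_0(z)<0$. Put

$$
f_{n+1}=-f_n+\varepsilon g .
$$

We show that properties 2–4 hold whenever $\varepsilon>0$ is small enough and the affine function $g$ is close enough to $g_0$. A generic such $g$ then gives property 1 as well.

Let $F'$ be the hyperplane $f_{n+1}=0$. On $F'$ we have $f_n=\varepsilon g$. So on $F'$ the constraints $f_1,\dots,f_n$ are the same half-spaces as $f_1,\dots,f_{n-1},g$. As $(\varepsilon,g)\to(0,g_0)$, this configuration in $F'$ tends to the hostile configuration $f_1,\dots,f_{n-1},g_0$ in $F$.

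Independence of equations and meeting the interior of $X$ are open conditions, so property 2 holds. For the same reason, each section of $X$ by a flat of the configuration in $F'$ converges to the corresponding section in $F$. The latter has a unique minimizer, so the minimizers converge too.

The run on $f_1,\dots,f_{n+1}$ first repeats the run on $f_1,\dots,f_n$. It then finds $f_{n+1}(z)=\varepsilon g(z)<0$ and starts the run in $F'$. The limiting run in $F$ consists of finitely many tests, each a strict violation at one of the minimizers just considered. By induction on its steps, the run in $F'$ makes the corresponding tests with the same outcomes. This is property 4.

Finally, property 3 in $F$ provides a point of $F$, interior to $X$, at which $f_1,\dots,f_{n-1}$ and $g$ are positive. There $f_{n+1}=\varepsilon g>0$. Moving this point slightly to the side $f_n>0$ gives property 3. $\square$

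## References

[BCKO] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd edn., Springer-Verlag, Berlin (2008).

[BLSWZ] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd edn., Cambridge University Press, Cambridge (1999).

[BGSS] G. E. Blelloch, Y. Gu, J. Shun, and Y. Sun, Parallelism in Randomized Incremental Algorithms, arXiv:1810.05303 (2018).

[C] K. L. Clarkson, Las Vegas Algorithms for Linear and Integer Programming when the Dimension is Small, *J. Assoc. Comput. Mach.* **42** (1995), 488–499.

[CMS] K. L. Clarkson, K. Mehlhorn, and R. Seidel, Four Results on Randomized Incremental Constructions, *Comput. Geom.* **3** (1993), 185–212.

[D] M. E. Dyer, Linear Time Algorithms for Two- and Three-Variable Linear Programs, *SIAM J. Comput.* **13** (1984), 31–45.

[FHZ] O. Friedmann, T. D. Hansen, and U. Zwick, Errata for: A Subexponential Lower Bound for the Random Facet Algorithm for Parity Games, arXiv:1410.7871 (2014).

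[GS] J. Gudmundsson and M. P. Seybold, A Tail Estimate with Exponential Decay for the Randomized Incremental Construction of Search Structures, arXiv:2101.04914 (2021).

[HT] H.-K. Hwang and T.-H. Tsai, Quickselect and the Dickman Function, *Combin. Probab. Comput.* **11** (2002), 353–371.

[M] N. Megiddo, Linear Programming in Linear Time when the Dimension is Fixed, *J. Assoc. Comput. Mach.* **31** (1984), 114–127.

[MSW] K. Mehlhorn, M. Sharir, and E. Welzl, Tail Estimates for the Efficiency of Randomized Incremental Algorithms for Line Segment Intersection, *Comput. Geom.* **3** (1993), 235–246.

[S] R. Seidel, Small-Dimensional Linear Programming and Convex Hulls Made Easy, *Discrete Comput. Geom.* **6** (1991), 423–434.

[Se] S. Sen, On Tail Estimates for Randomized Incremental Construction, arXiv:1808.02356 (2018).

[VWW] S. S. Vempala, R. Wang, and D. P. Woodruff, The Communication Complexity of Optimization, arXiv:1906.05832 (2019).

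[W] E. Welzl, Smallest Enclosing Disks (Balls and Ellipsoids), in *New Results and New Trends in Computer Science*, Lecture Notes in Computer Science, Vol. 555, Springer-Verlag, Berlin (1991), pp. 359–370.
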